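\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\head}[1]{\medskip\par{\bf #1}\ }
\newcommand{\eop}{\hfill$\square$\par\medskip}
\begin{document}
\title{\Large\bf Exact conditions for the set-valued Ekeland
variational principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} Qiu's revised pre-order principle yields set-valued
Ekeland variational principles (EVPs) in which the perturbation is a
generalized distance $p$ times a convex subset $H$ of the ordering
cone $D$. We determine when such principles are true. On metrizable
spaces, and more generally on angelic spaces, we characterize all
perturbations for which the set-valued EVP holds. For a perturbation
$pH$ it is enough to test $p$ on real-valued functions and $H$ on
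Lipschitz maps of a half-line. The main theorem concerns a closed
convex cone $D$ in a Banach space, of infinite dimension modulo its
lineality space. The set-valued EVP holds for all closed convex $H$
with $0\notin\cl(H+D)$ if and only if $D$ is fully regular. The
vector-valued EVP holds for all such $H$ if and only if $D$ is
regular. Thus the two principles are not equivalent, and among Banach
lattices the set-valued one characterizes the absence of $c_0$. So do
a one-sided EVP and a one-sided Bishop--Phelps theorem.
\end{quote}

\section*{\large\bf 1. Introduction}

In [23], Qiu revised his pre-order principle [22] in order to cover
perturbations which may vanish at a pair of different points. The
resulting set-valued versions of the Ekeland variational principle [7]
(EVP for short) have the following form. Let $f$ be a set-valued map
from $X$ to a locally convex space ordered by a convex cone $D$, and
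let $x_0\in X$. Then some $\hat x\in X$ satisfies
$$
\begin{array}{ll}
f(x_0)\subset f(\hat x)+p(x_0,\hat x)H+D, &\\[2pt]
f(\hat x)\not\subset f(x)+p(\hat x,x)H+D & \mbox{for all } x\neq\hat x .
\end{array}\eqno(1.1)
$$
Two lines of work meet here. In the first, the metric $p$ is replaced
by a w-distance [13], a $\tau$-function [17], a weak $\tau$-function
[14], a p-distance or q-distance [25], or an r-distance [23]. In the
second, the single direction in Ha's EVP [9] is replaced by a convex
set $H\subset D$; see Bednarczuk and Zagrodny [2], Liu and Ng [18],
Tammer and Z\u{a}linescu [28], Khanh and Quy [15], Qiu [22, 23, 24],
and Hamel and Z\u{a}linescu [10]. Both lines give sufficient
conditions. In [23, Theorems 4.4--4.6], for instance, $H$ is bounded,
or it is closed and every seminorm is dominated on $H$ by a positive
functional. This leaves the question of which distances, which sets
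and which cones actually allow (1.1).

In this paper we answer this question for the usual objectives, namely
sequentially lower monotone maps which have $D$-closed values and are
bounded from below. Section 2 gives a pre-order principle whose
hypotheses are necessary as well as sufficient. Section 3 derives from
it a characterization of all set-valued perturbations for which EVP
holds on an angelic space. Section 4 lists the three properties of $p$
which are equivalent to the scalar EVP on such a space. It also shows
that a set $H$ which works for Lipschitz maps of $[0,\infty)$ works
with every such $p$.

The main result is Theorem 5.1. Let $D$ be a closed convex cone in a
Banach space, and consider convex sets $H\subset D$ with
$0\notin\cl(H+D)$. If $D$ has finite dimension modulo its lineality
space, every such $H$ works. For all other cones,
\begin{itemize}
\item the set-valued EVP holds for every closed $H$ if and only if $D$
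is fully regular;
\item the vector-valued EVP holds for every closed $H$ if and only if
$D$ is regular.
\end{itemize}
So $H$ needs no boundedness assumption in $L^r$, $1\le r<\infty$. In
$c_0$ the vector-valued principle is true and the set-valued one is
false. In $C[0,1]$ and in the Hilbert space $W^{1,2}(0,1)$ both are
false. Section 6 treats distances which vanish on a whole cone, a case
excluded by the axioms of [14, 23].

Several earlier ideas are used. Testing EVP along one sequence goes
back to the characterizations of completeness by Weston [29] and
Sullivan [27]; see Cobza\c{s} [5] for quasi-metrics. There the
topology comes from the distance, while here the two are unrelated.
The use of convex series in the positive results follows [23, 28].
N\'emeth [20, 21] tied regularity of the cone to approximate
efficiency and to EVP with cone-valued metrics. In Theorem 5.1 the
metric is real-valued and $H$ is strictly separated from $0$, so
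descending sequences always converge and the obstruction is of another
kind. To our knowledge, the converse statements in that theorem are
new.

\section*{\large\bf 2. An exact pre-order principle}

All topological spaces are Hausdorff, all linear spaces are real, and
sequences are indexed by $n=0,1,2,\dots$. A space is called {\it
angelic} if each relatively countably compact subset $A$ is relatively
compact and each point of $\cl A$ is the limit of a sequence in $A$.
Metrizable spaces, Banach spaces with the weak topology, and subspaces
of angelic spaces are angelic (see [8]).

Let $\preceq$ be any reflexive relation on a topological space $X$,
and put $S(x)=\{x'\in X: x'\preceq x\}$. A {\it descending sequence}
is a sequence of pairwise different points with $x_{n+1}\preceq x_n$
for all $n$. A set $Z\subset X$ has the {\it domination property} if
for each $x_0\in Z$ there is $\hat x\in Z\cap S(x_0)$ with
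$Z\cap S(\hat x)=\{\hat x\}$.

\head{Theorem 2.1.} {\sl If all sequentially closed subsets of $X$
have the domination property, then the following hold:

{\rm (A)} $\preceq$ is a partial order.

{\rm (B)} Every descending sequence has a convergent subsequence.

{\rm (C)} If a descending sequence $(x_n)$ converges to $u$, then
$u\preceq x_n$ for all $n$.

If $X$ is angelic, the converse is also true.}

\head{Proof.} Two-point sets give antisymmetry. If
$z\preceq y\preceq x$ are three different points, only $z$ can serve
as $\hat x$ in $\{x,y,z\}$, so $z\preceq x$. This proves (A). If a
descending sequence has no convergent subsequence, its range is
sequentially closed and has no minimal point. This proves (B). If a
descending sequence converges to $u$, only $u$ can serve as $\hat x$
in the compact set $\{x_m:m\ge n\}\cup\{u\}$. This proves (C).

Conversely, let $X$ be angelic and assume (A)--(C). Let $Z$ be
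sequentially closed and $x_0\in Z$. By Zorn's lemma it suffices to
find a lower bound in $Z$ for any nonempty chain in $Z\cap S(x_0)$.
Such a chain has a coinitial subset $W$ which is well ordered by
$\succeq$. Every sequence in $W$ has a constant or a descending
subsequence. By (B), $W$ is relatively countably compact, hence
relatively compact. So the closures of the nested sets $W\cap S(w)$,
$w\in W$, have a common point $u$. For each $w\in W$, the point $u$ is
the limit of a sequence in $W\cap S(w)$, which we may take constant or
descending. Hence $u\in Z$, and $u\preceq w$ by (A) and (C).\eop

If descending sequences converge, angelicity can be replaced by an
exact condition.

\head{Theorem 2.2.} {\sl Assume {\rm (A)} and {\rm (C)}, and let every
descending sequence converge. Then all sequentially closed subsets of
$X$ have the domination property if and only if there is no continuous
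injection $\alpha\mapsto x_\alpha$ of the ordinal space $[0,\omega_1)$
into $X$ with $x_\beta\preceq x_\alpha$ for $\alpha<\beta$.}

\head{Proof.} The range of such an injection is sequentially compact,
hence sequentially closed, and it has no minimal point.

Conversely, let $Z$ be sequentially closed, $x_0\in Z$, and suppose
that $Z\cap S(x_0)$ has no minimal point. Choose
$x_{\alpha+1}\in Z\cap S(x_\alpha)\setminus\{x_\alpha\}$. For a
countable limit ordinal $\lambda$ put $x_\lambda=\lim x_{\alpha_n}$,
where $\alpha_n$ increases strictly to $\lambda$. Two such sequences
of ordinals can be merged into one, so the limit does not depend on
the choice. By (C), $x_\lambda\preceq x_{\alpha+1}$ for
$\alpha<\lambda$, and so $x_\lambda\neq x_\alpha$. The resulting map
is sequentially continuous, hence continuous, since $[0,\omega_1)$ is
first countable.\eop

\head{Remark 2.1.} Unlike [4, 22, 23], these theorems involve no
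monotone real function. Unlike [6] and [10, Theorem 3.7], Theorem 2.1
does not require descending sequences to be Cauchy. Related arguments
with well-ordered chains in spaces with a closed order appear in [11].

\section*{\large\bf 3. A general set-valued EVP and its converse}

Let $Y$ be a locally convex space and $D\subset Y$ a closed convex
cone, not necessarily pointed. We write $y\le y'$ if $y'-y\in D$, and
$D^+$ for the set of continuous linear functionals which are
nonnegative on $D$.

Several notions of lower boundedness are in use. To treat them
together, fix a family $\B$ of subsets of $Y$ which contains the
finite sets and is stable under taking subsets, under translations,
and under $A\mapsto\cl(A+D)$. One example is the family of sets on
which a given $\xi\in D^+$ is bounded from below. Another is the
family of sets contained in $\cl(M+D)$ for some bounded $M$. In a
normed space these are the sets which are quasi-bounded from below.

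Replacing $f$ by $f+D$ does not change (1.1). We therefore call
$f:X\to2^Y$ an {\it objective} if each $f(x)=f(x)+D$ is closed,
$f(X):=\bigcup_x f(x)\in\B$, and $f$ is sequentially lower monotone:
$$x_n\to u,\quad f(x_n)\subset f(x_{n+1})\ \ \forall n
\quad\Longrightarrow\quad f(x_n)\subset f(u)\ \ \forall n .$$
Empty values are allowed and play the role of $+\infty$.

A {\it perturbation} is any map $F:X\times X\to2^D$, normalized by
$F=F+D$ and $F(x,x)=D$. We say that {\it EVP holds for $F$} if, for
every objective $f$ and every $x_0$ with $f(x_0)\ne\emptyset$, there
is $\hat x\in X$ such that

(a) $f(x_0)\subset f(\hat x)+F(x_0,\hat x)$;

(b) $f(\hat x)\not\subset f(x)+F(\hat x,x)$ for all $x\ne\hat x$.

\noindent The normalization on the diagonal takes the place of the
assumption $S(x_0)\neq\emptyset$ in [23]. Indeed, if $\hat x=x_0$ and
$S(x_0)\ne\emptyset$ before normalizing, then (b) forces
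$S(x_0)=\{x_0\}$. With $f$ and $F$ we associate the relation
$$x'\preceq x\iff x'=x\ \mbox{ or }\
\emptyset\ne f(x)\subset f(x')+F(x,x').\eqno(3.1)$$

For an increasing sequence $s=(s_n)$ in $Y$ put
$$\Gamma(s)=\cl\bigcup_n(s_n-D).$$
An {\it $F$-path} consists of pairwise different points $x_n$ and
vectors $k_n\in F(x_n,x_{n+1})$ whose partial sums
$s_n=\sum_{i<n}k_i$ satisfy $\{-s_n:n\geq0\}\in\B$.

\head{Theorem 3.1.} {\sl If EVP holds for $F$, then the following
hold:

{\rm (F1)} $F(x,y)+F(y,z)\subset F(x,z)$ for all $x,y,z\in X$.

{\rm (F2)} If $x\ne y$, no nonempty closed set $A=A+D\in\B$ satisfies
$A\subset A+F(x,y)+F(y,x)$.

{\rm (F3)} For every $F$-path, $(x_n)$ has a convergent subsequence.
If $x_n\to u$, then $F(x_0,u)\cap\Gamma(s)\ne\emptyset$.

Conversely, {\rm (F1)--(F3)} imply {\rm (A)--(C)} for the relation
{\rm (3.1)} of every objective. In particular, on an angelic space EVP
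holds for $F$ if and only if {\rm (F1)--(F3)} hold.}

\head{Proof.} Assume EVP. Each test map below is empty wherever it is
not specified. Its domain is sequentially closed. A convergent
sequence in the domain either is eventually constant or converges to
the point where $f$ is largest. So each test map is sequentially lower
monotone.

(F1) is trivial unless $x,y,z$ are different. In that case take
$k\in F(x,y)$ and $k'\in F(y,z)$, and put $f(x)=D$, $f(y)=D-k$,
$f(z)=D-k-k'$. Start from $x_0=x$. Then $\hat x=z$, and (a) gives
$k+k'\in F(x,z)$.

If $A$ violates (F2), then $A\subset A+F(x,y)$ and
$A\subset A+F(y,x)$. For $f(x)=f(y)=A$, neither point satisfies (b).

Given an $F$-path, put $f(x_n)=D-s_n$. No $x_n$ satisfies (b), so
$(x_n)$ must have a convergent subsequence. Suppose $x_n\to u$. If
$u=x_m$ for some $m$, then $s_m\in F(x_0,u)\cap\Gamma(s)$ by (F1).
Otherwise put also $f(u)=-\Gamma(s)$. Then $\hat x=u$, and (a) gives
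$0\in F(x_0,u)-\Gamma(s)$. This proves (F3).

Now assume (F1)--(F3) and let $f$ be an objective. Then (F1) gives
transitivity, and (F2) with $A=f(x)$ gives antisymmetry. Let $(x_n)$
be descending and let $v_0\in f(x_0)$ be arbitrary. Choose
successively $v_{n+1}\in f(x_{n+1})$ and $k_n\in F(x_n,x_{n+1})$ with
$v_n=v_{n+1}+k_n$. Since $v_0-s_n=v_n\in f(X)$, this is an $F$-path,
and (B) follows. If $x_n\to u$, lower monotonicity gives
$v_0-s_n\in f(u)$ for all $n$. As $f(u)=f(u)+D$ is closed, we get
$v_0-\Gamma(s)\subset f(u)$. By (F3), $v_0\in f(u)+F(x_0,u)$. Thus
$u\preceq x_0$, and (C) follows on passing to tails. The last
assertion follows from Theorem 2.1.\eop

\section*{\large\bf 4. Set-valued EVPs where perturbations contain
generalized distances}

Let $p:X\times X\to[0,+\infty]$ be any function with $p(x,x)=0$, and
let $H\subset D$ be nonempty and convex. We write $pH$ for the
perturbation $p(x,x')H+D$, where $(+\infty)H=\emptyset$. We shall use
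that $tH+t'H=(t+t')H$, and that $tH\subset t'H+D$ for $0\le t'\le t$.

The {\it scalar EVP for $p$} is the case $Y=\R$, $D=[0,\infty)$,
$H=\{1\}$, with the usual lower boundedness. It is the classical
statement for sequentially lower monotone functions
$g:X\to\R\cup\{+\infty\}$ which are bounded from below.

\head{Definition 4.1.} A sequence $(x_n)$ is {\it $p$-summable} if
$\sum p(x_n,x_{n+1})<\infty$. We call $p$ an {\it Ekeland distance}
if:

(p1) $p(x,z)\le p(x,y)+p(y,z)$ for all $x,y,z$;

(p2) $p(x,y)=p(y,x)=0$ implies $x=y$;

(p3) for every $p$-summable sequence there are a subsequence $(z_n)$
and a point $u$ with $z_n\to u$ and $p(z_n,u)\to0$.

\noindent The sets $N(x)=\{y:p(x,y)=0\}$ are the {\it null sets} of
$p$. A {\it null curve} is a continuous injection
$\alpha\mapsto x_\alpha$ of $[0,\omega_1)$ into $X$ with
$p(x_\alpha,x_\beta)=0$ for $\alpha<\beta$.

\head{Definition 4.2.} An {\it $H$-series} is a sequence
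$s_n=\sum_{i<n}t_ih_i$ with $t_i\ge0$ and $h_i\in H$. Its {\it weight}
is $T=\sum t_i$. We say that $H$ satisfies condition (H) if every
$H$-series with $\{-s_n:n\ge0\}\in\B$ has
$$T<\infty\qquad\mbox{and}\qquad TH\cap\Gamma(s)\ne\emptyset .$$

\head{Theorem 4.1.} {\sl {\rm (i)} If the scalar EVP holds for $p$,
then $p$ is an Ekeland distance and has no null curve.

{\rm (ii)} Let $p$ be an Ekeland distance. Suppose either that its
null sets are angelic, or that all $p$-summable sequences converge and
there is no null curve. Then EVP holds for $pH$ whenever $H$ satisfies
{\rm (H)}.

In particular, on an angelic space the scalar EVP holds exactly for
the Ekeland distances, and it implies the set-valued EVP for every
$Y$, $D$, $\B$ and every $H$ satisfying {\rm (H)}.}

\head{Proof.} (i) Conditions (F1) and (F2) give (p1) and (p2). By
(p1), subsequences of a $p$-summable sequence are $p$-summable. If
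there is a constant subsequence, (p3) is clear. Otherwise (F3) gives a
subsequence of different points $z_n\to u$. Applying (F3) to its
tails, we get
$$p(z_n,u)\le\sum_{m\ge n}p(z_m,z_{m+1})\to0 .$$
Finally, the range of a null curve is sequentially closed. The
function equal to $0$ on this range and to $+\infty$ elsewhere would
violate EVP.

(ii) We first verify (F1)--(F3) for $F=pH$. (F1) follows from (p1).
If $A$ violates (F2), then $A\subset A+tH$, where
$t=p(x,y)+p(y,x)\in(0,\infty)$. Choosing $v_n\in A$ with
$v_n-v_{n+1}\in tH$, we obtain an $H$-series of infinite weight with
$-s_n\in A-v_0$. This contradicts (H).

For an $F$-path write $k_n\ge t_nh_n$, where $t_n=p(x_n,x_{n+1})$ and
$h_n\in H$. The $H$-series $s'_n=\sum_{i<n}t_ih_i$ satisfies
$s'_n\le s_n$. By (H), its weight $T$ is finite and $TH$ meets
$\Gamma(s')\subset\Gamma(s)$. By (p3), $(x_n)$ has a convergent
subsequence. If $x_n\to u$, then (p3) and (p1) give $p(x_0,u)\le T$,
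so $TH\subset F(x_0,u)$. This proves (F3).

Fix an objective $f$ and a point $x_0$ with $f(x_0)\ne\emptyset$. By
Theorem 3.1, the relation (3.1) satisfies (A)--(C). Every descending
sequence is $p$-summable, since it underlies an $F$-path. Define the
monotone function
$$\eta(x)=\sup\{p(y,z):z\preceq y\preceq x\}.$$
Its infimum on every $S(x)$ is $0$. Otherwise there would be
$\varepsilon>0$ and points
$x\succeq y_0\succeq z_0\succeq y_1\succeq z_1\succeq\cdots$ with
$p(y_n,z_n)>\varepsilon$. Deleting repetitions would give a descending
sequence which is not $p$-summable.

Hence there are $x_0\succeq u_0\succeq u_1\succeq\cdots$ with
$\eta(u_n)\to0$. This sequence is eventually constant or has a
descending subsequence. By (B) and (C) it has a lower bound $u$, and
$\eta(u)=0$. In particular $S(u)\subset N(u)$. By (C), the subspace
$S(u)$ contains the limits of its descending sequences, so it
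satisfies (A)--(C). Under the first hypothesis apply Theorem 2.1 to
$S(u)$. Under the second apply Theorem 2.2, noting that an injection
as in that theorem would be a null curve because $\eta(u)=0$. In both
cases $S(u)$ has a minimal point, and it satisfies (a) and (b).\eop

\head{Corollary 4.1.} {\sl Let $p$ be finite and symmetric. The scalar
EVP holds for $p$ if and only if $p$ is a complete metric and
$p(x_n,x)\to0$ implies $x_n\to x$ in $X$.}

\head{Proof.} (p1) and (p2) say that $p$ is a metric, and then the
null sets are singletons. The stated conditions clearly imply (p3).
Conversely, (p3) gives completeness, since a Cauchy sequence has a
$p$-summable subsequence. If $p(x_n,x)\to0$, then by (p3) every
subsequence has a further subsequence which converges in both senses
to one point, necessarily $x$.\eop

Call $(x_n)$ {\it $p$-Cauchy} if $p(x_n,x_m)\to0$ as $m>n\to\infty$.
An r-distance [23] on a uniform space satisfies (p1), has null sets
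with at most one point, and makes every $p$-Cauchy sequence Cauchy. It
need not vanish on the diagonal. Weak $\tau$-functions are examples.

\head{Corollary 4.2.} {\sl Let $p$ be an r-distance on a sequentially
complete uniform space. The scalar EVP holds for $p$, normalized on
the diagonal, if and only if $p(x_n,u)\to0$ whenever a $p$-Cauchy
sequence $(x_n)$ converges to $u$. In this case EVP holds for $pH$
whenever $H$ satisfies {\rm (H)}.}

\head{Proof.} If $p(x,y)=p(y,x)=0$, then $p(x,x)=0$, so $x=y$. After
normalization, (p1) and (p2) hold and the null sets have at most two
points. It remains to compare (p3) with the stated condition. Both are
trivial for sequences with a constant subsequence. A $p$-summable
sequence of different points is $p$-Cauchy, hence convergent, so the
stated condition gives (p3). Conversely, a $p$-Cauchy sequence has a
$p$-summable subsequence, and $p(x_n,u)\to0$ as soon as this holds
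along a subsequence.\eop

We turn to the necessity of (H). Call $f$ {\it Lipschitz in the
direction $h$} on an interval if
$f(\tau)+|\tau-\tau'|h\subset f(\tau')$ for all $\tau,\tau'$. In a
normed space such a map is Lipschitz for the Hausdorff distance.

\head{Theorem 4.2.} {\sl The following are equivalent:

{\rm (i)} $H$ satisfies {\rm (H)}.

{\rm (ii)} EVP holds for $pH$ for every Ekeland distance $p$ with
angelic null sets.

{\rm (iii)} EVP holds for $dH$ on every complete metric space $(X,d)$.

{\rm (iv)} On $X=[0,\infty)$ with its usual metric $d$, and with
$x_0=0$, conclusions {\rm (a)} and {\rm (b)} for $dH$ hold for every
objective which has nonempty values and is Lipschitz in some direction
$h\in H$.}

\head{Proof.} In view of Theorem 4.1, only (iv)$\Rightarrow$(i) needs
proof. Let an $H$-series violate (H). Then infinitely many $t_i$ are
positive, and we may delete the others. Let $s:[0,T)\to Y$ be the
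piecewise affine map with $s(\sum_{i<n}t_i)=s_n$. By convexity,
$$s(\tau')-s(\tau)\in(\tau'-\tau)H\qquad(0\le\tau\le\tau'<T).
\eqno(4.1)$$
Fix $h\in H$ and put $A=-\Gamma(s)\in\B$. Define $f(\tau)=A$ for
$\tau\ge T$, and
$$f(\tau)=\cl\bigcup_{\tau\le\sigma<T}
\big((\sigma-\tau)h-s(\sigma)+D\big)\qquad\mbox{for }\tau<T .$$
All values lie in $A$, and $0\in f(0)$. The sum of a compact set and
$D$ is closed, so for $\tau<\tau'<T$ we have
$$f(\tau)=\big(f(\tau')+(\tau'-\tau)h\big)\ \cup
\bigcup_{\tau\le\sigma\le\tau'}
\big((\sigma-\tau)h-s(\sigma)+D\big).$$
By (4.1), the last union lies in $-s(\tau')+D+(\tau'-\tau)H$. Hence
$$f(\tau')+(\tau'-\tau)h\ \subset\ f(\tau)\ \subset\
f(\tau')+(\tau'-\tau)H .\eqno(4.2)$$
If $T<\infty$, we also have $A+(T-\tau)h\subset f(\tau)\subset A$ for
$\tau<T$. It follows that $f$ is Lipschitz in the direction $h$. As
its values are closed, it is sequentially lower monotone.

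By (4.2), no $\tau<T$ satisfies (b). If some $\tau\ge T$ satisfied
(a), then $T<\infty$ and $0\in A+\tau H+D\subset A+TH$. This means
that $TH$ meets $\Gamma(s)$, contrary to the choice of the
series.\eop

\head{Remark 4.1.} Suppose that some $\xi\in D^+$ has positive infimum
on $H$ and is bounded from below on the members of $\B$. Then
$T<\infty$ in (H) is automatic. The rest of (H) holds if the series
converges to a point of $TH$. The hypotheses on $H$ and $Y$ in [23,
Theorems 4.4 and 4.6] serve to guarantee this convergence.

\section*{\large\bf 5. Set-valued EVPs where perturbations contain
closed convex sets}

Now let $Y$ be a Banach space and let $\B$ be the family of sets which
are quasi-bounded from below. A {\it direction set} is a nonempty
convex set $H\subset D$ with $0\notin\cl(H+D)$. Equivalently, some
$\xi\in D^+$ satisfies $\xi\ge1$ on $H$. Only direction sets can
satisfy (H). Indeed, if $h_n\in H$, $d_n\in D$ and
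$\|h_n+d_n\|\le2^{-n}$, then $\sum_{i<n}h_i$ has infinite weight and
is bounded above.

We say that the {\it set-valued EVP holds for $H$} if the equivalent
statements of Theorem 4.2 hold. We say that the {\it vector EVP holds
for $H$} if (iii) of that theorem holds for all objectives of the form
$f=g+D$ with $g:X\to Y$.

We recall three classes of cones from Krasnosel'ski\u{\i} [16]. The
cone $D$ is {\it normal} if there is $\kappa$ such that
$0\le a\le b$ implies $\|a\|\le\kappa\|b\|$. It is {\it regular} if
every increasing sequence with an upper bound converges. It is {\it
fully regular} if every norm bounded increasing sequence converges.

If $D$ is not normal, then some order interval $[0,e]$ is unbounded.
To see this, take $0\le a_k\le b_k$ with $\|a_k\|\ge1$ and
$\|b_k\|\le4^{-k}$, and put $e=\sum2^kb_k$. Choosing
$w_n\in[0,2^{-n}e]$ of norm one, we then get a divergent increasing
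sequence
$$y_{2n}=-2^{1-n}e,\qquad y_{2n+1}=y_{2n}+w_n,$$
which is bounded in norm and in order. This gives the classical
implications: fully regular $\Rightarrow$ regular $\Rightarrow$
normal. Put $L=D\cap(-D)$.

\head{Lemma 5.1.} {\sl If an $H$-series of finite weight $T$ has an
upper bound $y\notin TH+D$, then the vector EVP fails for $H$ on
$X=[0,T]$.}

\head{Proof.} Infinitely many $t_i$ are positive, since
$y\notin TH+D$. With $s(\cdot)$ as in (4.1), put $g(\tau)=-s(\tau)$
for $\tau<T$ and $g(T)=-y$. Then $g$ is continuous on $[0,T)$ and
$g(T)\le g(\tau)$ for all $\tau$, so $g+D$ is an objective. By (4.1),
no $\tau<T$ satisfies (b). For $x_0=0$, the point $T$ does not satisfy
(a).\eop

The next lemma is the main construction. We add to a convergent series
a telescoping term which is small in order and very large in norm. The
sum of the original series remains an upper bound, but every point of
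the closed convex hull is forced to have coefficients which decay too
fast.

\head{Lemma 5.2.} {\sl Suppose that $(D-D)/L$ is
infinite-dimensional. Then the vector EVP fails for some bounded
direction set. If $D$ is not normal, it also fails for some closed
direction set.}

\head{Proof.} Since $L$ is the intersection of the kernels of the
members of $D^+$, there are $\zeta_0,\zeta_1,\ldots\in D^+$ which are
linearly independent on $D-D$. Scale them so that
$\sum\|\zeta_j\|<\infty$. Define $\xi=\sum\zeta_j$ and
$$Z:Y\to\ell_1,\qquad Zy=(\zeta_j(y))_j .$$
Then $Z(D)$ spans an infinite-dimensional space, and
$$\|Zd\|=\xi(d)\qquad(d\in D).\eqno(5.1)$$

Assume first that $D$ is not normal, and take $e$ with $[0,e]$
unbounded. Adding a member of $D$ and rescaling, we may assume
$\xi(e)=1$. By the uniform boundedness principle, some $\ell\in Y^*$
is unbounded above on $[0,e]$. The set
$$V=\{v:-e\le v\le e,\ \xi(v)=0\}$$
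contains $a-\xi(a)e$ for each $a\in[0,e]$. So $\ell$ is unbounded
above on $V$, whereas $\|Zv\|\le1$ on $V$.

We construct $t_n>0$, $v_n\in\frac12t_nV$ and $c_n\in D$ by induction,
starting from $t_0=1$ and $v_0=0$. Given $t_n$, $v_0,\dots,v_n$ and
$c_0,\dots,c_{n-1}$, put
$$E_n=\operatorname{span}
\{Ze,\,Zc_0,\dots,Zc_{n-1},\,Zv_0,\dots,Zv_n\}.$$
Choose $c_n\in D$ with $\xi(c_n)=1$ and $Zc_n\notin E_n$. Passing to a
convex combination with $e$, we arrange that $\|c_n-e\|\le1$. Put
$$\gamma_n=\dist(Zc_n,E_n)\in(0,1],\qquad t_{n+1}=\gamma_nt_n/32 .$$
Then choose $v_{n+1}\in\frac12t_{n+1}V$ such that
$$h_n:=e+c_n+\frac{v_{n+1}-v_n}{t_n}\qquad\mbox{satisfies}\qquad
\ell(h_n)\ge\frac1{t_n}.\eqno(5.2)$$
We have $h_n\ge c_n\ge0$ and $\xi(h_n)=\|Zh_n\|=2$. Moreover
$\|Zv_{n+1}\|/t_n\le\gamma_n/64$, so
$$Zh_m\in E_n\ \ (m<n),\qquad\dist(Zh_n,E_n)\ge\frac{\gamma_n}2,
\qquad\sum_{m>n}t_m\le\frac{\gamma_nt_n}{16}.\eqno(5.3)$$

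Let $H$ be the closed convex hull of the $h_n$. It is a direction set,
since $\xi=2$ on $H$. Put $T=\sum t_n$, $s_n=\sum_{i<n}t_ih_i$ and
$y=\sum t_n(e+c_n)$. The terms $v_i$ telescope, so
$$y-s_n=\sum_{m\ge n}t_m(e+c_m)-v_n\ \ge\ t_ne-v_n\ \ge\ 0 .$$
Also $\xi(y-s_n)\to0$, and so $Zy=\sum t_nZh_n$ by (5.1). By Lemma 5.1
it suffices to show that $y\notin TH+D$.

Suppose that $y-Th\in D$ for some $h\in H$. Since $\xi(y-Th)=0$, (5.1)
gives $Zy=TZh$. Write $h$ as a limit of finite convex combinations
$\sum_n\lambda^k_nh_n$. The functional $\ell$ is bounded along this
convergent sequence. So by (5.2) there is $M$ with
$\sum_n\lambda_n^k/t_n\le M$ for all $k$. Pass to a subsequence along
which $\lambda_n^k\to\lambda_n$ for every $n$. Since
$\lambda^k_n\le Mt_n$, dominated convergence and Fatou's lemma give
$$Zh=\sum\lambda_nZh_n,\qquad\sum\lambda_n/t_n<\infty.\eqno(5.4)$$
Put $\mu_n=t_n-T\lambda_n$. Then $\sum\mu_nZh_n=0$, and
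$t_n/2\le\mu_n\le t_n$ for all large $n$. For such $n$, (5.3) yields
$$\frac{\gamma_nt_n}4\le\dist(\mu_nZh_n,E_n)
\le\Big\|\sum_{m>n}\mu_mZh_m\Big\|\le\frac{\gamma_nt_n}8 ,$$
a contradiction.

For the first assertion, take any $e\in D$ with $\xi(e)=1$. Carry out
the same construction with all $v_n=0$ and without the requirement on
$\ell$. Let $H$ be the convex hull of the bounded sequence $(h_n)$.
Then (5.4) holds with only finitely many $\lambda_n\ne0$, and the same
contradiction results.\eop

\head{Lemma 5.3.} {\sl Let $D$ be normal and let $(y_m)$ be
increasing, norm bounded and divergent. Then there are $a_n\in D$ such
that each sum $\sum_{n<N}a_n$ lies below some $y_m-y_0$, and
$J\alpha=\sum\alpha_na_n$ is an isomorphic embedding of $c_0$ into
$Y$.}

\head{Proof.} There are $\delta>0$ and indices
$m_0<m_0'\le m_1<m_1'\le\cdots$ such that $a_n=y_{m_n'}-y_{m_n}$ has
norm at least $\delta$. Each finite sum of different $a_n$ lies
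between $0$ and some $y_m-y_0$. By normality these sums are uniformly
bounded, so $\sum|y^*(a_n)|<\infty$ for all $y^*\in Y^*$. By Bessaga
and Pe{\l}czy\'nski [3], a sequence with this property which is
bounded away from $0$ has a subsequence equivalent to the unit vector
basis of $c_0$. Pass to that subsequence.\eop

We can now prove the main theorem.

\head{Theorem 5.1.} {\sl Let $D$ be a closed convex cone in a Banach
space $Y$, and let $L=D\cap(-D)$. If $(D-D)/L$ is finite-dimensional,
the set-valued EVP holds for every direction set. If it is
infinite-dimensional, then:

{\rm (i)} The vector EVP fails for some bounded direction set.

{\rm (ii)} The vector EVP holds for all closed direction sets if and
only if $D$ is regular.

{\rm (iii)} The set-valued EVP holds for all closed direction sets if
and only if $D$ is fully regular.}

\head{Proof.} {\it Step 1: the finite-dimensional case.} Let $H$ be a
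direction set and consider an $H$-series with $\{-s_n\}\in\B$. Then
$$0\le s_n\le m_n\quad\mbox{for a bounded sequence }(m_n),\eqno(5.5)$$
and $T<\infty$ by Remark 4.1. We may assume $T>0$. Let $Q:Y\to Y/L$ be
the quotient map. The cone $QD$ is closed, pointed and
finite-dimensional, so it is normal and fully regular. By (5.5),
$Qs_n$ converges, say to $Tz$.

Let $K$ be the convex hull of the $Qh_i$ with $t_i>0$. Then
$z\in\cl K$. If $z\notin K$, then $z$ is a relative boundary point of
$K$. So some linear functional $\varphi$, not constant on $K$,
satisfies $\varphi\ge\varphi(z)$ on $K$. This gives
$T\varphi(z)=\sum t_i\varphi(Qh_i)>T\varphi(z)$, which is absurd.
Hence $z=Qh$ with $h\in H$. Then $\dist(Th,s_n+L)\to0$, so
$Th\in\Gamma(s)$ and (H) holds.

From now on let $(D-D)/L$ be infinite-dimensional. Assertion (i) is
part of Lemma 5.2.

{\it Step 2: sufficiency in {\rm (ii)} and {\rm (iii)}.} Let $H$ be a
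closed direction set. If an $H$-series of finite weight $T$ converges,
its limit lies in $TH$, because $H$ is closed and convex. If $D$ is
fully regular, then it is normal, so a series satisfying (5.5) is
bounded and converges. Thus (H) holds.

Let $D$ be regular and let $g+D$ be an objective on a complete metric
space $(X,d)$. Take $\xi\in D^+$ with $\xi\ge1$ on $H$. Then
$\xi\circ g$ is bounded from below, and $x'\preceq x$ implies
$d(x,x')\le\xi(g(x))-\xi(g(x'))$. So the transitive relation $\preceq$
satisfies (A), and every descending sequence has finite length $T$ and
converges to some $u$. Write
$g(x_n)-g(x_{n+1})\ge d(x_n,x_{n+1})h_n$ with $h_n\in H$. The
corresponding $H$-series satisfies
$$s_n\le g(x_0)-g(x_n)\le g(x_0)-g(u).$$
By regularity it converges. Hence
$g(x_0)-g(u)\in TH+D\subset d(x_0,u)H+D$. This gives (C), and Theorem
2.1 applies.

{\it Step 3: necessity in {\rm (ii)}.} Let $D$ be nonregular. By Lemma
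5.2 we may assume that $D$ is normal. A divergent increasing sequence
with an upper bound is then norm bounded. Lemma 5.3 gives $a_n$, $J$
and a point $y$ with $\sum_{n<N}a_n\le y$ for all $N$. Put
$$\Lambda=\Big\{\alpha=(\alpha_n):\ \alpha_n\ge0,\ \
\sum_{n<N}\alpha_na_n\le y\ \mbox{ for all }N\Big\}.$$
This set is convex and closed for pointwise convergence. By normality
it is bounded in $\ell_\infty$, so it is compact for pointwise
convergence. It contains $(1,1,\dots)$, and with $\alpha$ it contains
every $\beta$ with $0\le\beta\le\alpha$. Therefore
$$C=\{\alpha\in c_0:(|\alpha_n|)\in\Lambda\}$$
is the closed unit ball of an equivalent norm on $c_0$.

By James' theorem [12], a nonreflexive separable Banach space has a
continuous linear functional which does not attain its norm. So some
$r\in\ell_1$ has $\sup_Cr=1$, and this supremum is not attained. As
$C$ is invariant under changes of sign, we may assume $r\ge0$.
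Truncation shows that $\sup_\Lambda r=1$. Since $r$ is continuous on
the compact set $\Lambda$, there is $\beta\in\Lambda$ with
$r(\beta)=1$. Put
$$H=\{J\alpha:\ \alpha\in c_0,\ \alpha\ge0,\ r(\alpha)=1\}.$$
This set is closed, convex, contained in $D$ and bounded away from
$0$. By normality it is a direction set. If $r_n>0$, then
$a_n/r_n\in H$ and $\beta_na_n=(r_n\beta_n)(a_n/r_n)$. Summing over
these $n$ gives an $H$-series of weight $1$ with upper bound $y$. If
some $J\alpha\in H$ satisfied $J\alpha\le y$, then $\alpha\in C$ and
$r(\alpha)=1$, which is impossible. So $y\notin H+D$, and the vector
EVP fails by Lemma 5.1.

{\it Step 4: necessity in {\rm (iii)}.} Suppose that $D$ is not fully
regular. Again we may assume that $D$ is normal, by Lemma 5.2. Take
$a_n$ and $J$ from Lemma 5.3; the sums $s_N=\sum_{n<N}a_n$ are
bounded. By the Hahn--Banach theorem there are $a_m^*\in Y^*$ with
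$a_m^*(J\alpha)=\alpha_m$. Krein's theorem states that $Y^*=D^+-D^+$
for a normal cone (see [26, V.3]). Hence we can write
$$\varepsilon_ma_m^*=\zeta_{2m}-\zeta_{2m+1},\qquad\varepsilon_m>0,
\quad\zeta_j\in D^+,\quad\sum\|\zeta_j\|<\infty .$$
Put $\xi=\sum\zeta_j$. Then $t_n:=\xi(a_n)>0$ and
$T:=\sum t_n<\infty$. The set
$$H=\{h\in D\cap J(c_0):\xi(h)=1\}$$
is a closed direction set, and $s_N=\sum_{n<N}t_n(a_n/t_n)$ is an
$H$-series of weight $T$.

Suppose $w\in TH\cap\Gamma(s)$. Then
$\zeta_j(w)\le\sum_n\zeta_j(a_n)$ for every $j$. Summed over $j$, both
sides give $T$, so all these inequalities are equalities. It follows
that $a_m^*(w)=\sum_na_m^*(a_n)=1$ for every $m$. This contradicts
$w\in J(c_0)$. So (H) fails, and Theorem 4.2 completes the proof.\eop

\head{Corollary 5.1.} {\sl A Banach space $Y$ contains no isomorphic
copy of $c_0$ if and only if the set-valued EVP holds for every closed
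normal cone in $Y$ and every closed direction set in it.}

\head{Proof.} If $Y$ contains no copy of $c_0$, every closed normal
cone is fully regular by Lemma 5.3. Otherwise the image of the
positive cone of $c_0$ is closed, normal and infinite-dimensional, but
not fully regular.\eop

\head{Corollary 5.2.} {\sl Let $D$ be the positive cone of a Banach
lattice $Y$. The vector EVP holds for all closed direction sets if and
only if the norm of $Y$ is order continuous. The set-valued EVP holds
for all of them if and only if $Y$ contains no copy of $c_0$.}

\head{Proof.} The positive cone is regular exactly when the norm is
order continuous. It is fully regular, that is, $Y$ is a KB-space,
exactly when $Y$ contains no copy of $c_0$. For both facts see [19,
Sections 2.4 and 2.5].\eop

\head{Remark 5.1.} The set $H=\{h\in L^2[0,1]:h\ge0,\ \int h=1\}$ is
unbounded, and no positive functional dominates the norm on it. So it
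is outside [23, Theorems 4.4--4.7], but it is covered by Corollary
5.2. In $c_0$, Theorem 4.2 shows that the set-valued EVP already fails
for a Lipschitz map of a half-line. In $C[0,1]$ and $L^\infty[0,1]$
even the vector EVP fails. The same is true in $W^{1,2}(0,1)$, whose
cone of nonnegative functions is not normal. All these failures
concern (a) and (b) with the same perturbation, as in [23]. They do
not affect versions which allow a loss in the constant, such as those
in [18].

\section*{\large\bf 6. EVPs where perturbations contain one-sided
distances}

Let $P$ be a closed pointed convex cone in a Banach space $E$, and put
$$p(x,x')=\dist(x-x',P).$$
The null set of $x$ in $E$ is the whole cone $x-P$. So $p$ is not an
r-distance on $E$ unless $P=\{0\}$, but Theorem 4.1 can still be used.

\head{Theorem 6.1.} {\sl The scalar EVP holds for $p$ on every bounded
closed subset of $E$ if and only if $P$ is fully regular. In this case
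EVP holds on these sets for $pH$ whenever $H$ satisfies {\rm (H)}.}

\head{Proof.} Conditions (p1) and (p2) are clear. By Theorem 4.1 only
(p3) is in question. Let $P$ be fully regular and let $(x_n)$ be
bounded and $p$-summable. Write $x_n-x_{n+1}=d_n+r_n$ with $d_n\in P$
and $\sum\|r_n\|<\infty$. The partial sums of $\sum d_n$ are
increasing and bounded, so they converge. Hence $x_n$ converges to
some $u$, and $p(x_n,u)\le\|x_n-u\|\to0$.

Conversely, let $(y_n)$ be increasing and bounded. Then
$p(-y_n,-y_m)=0$ for $n<m$. By (p3) on the closure of $\{-y_n\}$,
every subsequence of $(y_n)$ has a convergent subsequence. Any two
cluster points dominate each other, so they coincide. Thus $(y_n)$
converges.\eop

\head{Corollary 6.1.} {\sl For a Banach lattice $E$ the following are
equivalent:

{\rm (i)} $E$ contains no copy of $c_0$.

{\rm (ii)} Let $X\subset E$ be bounded and closed, let $g:X\to\R$ be
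lower semi-continuous and bounded from below, and let $x_0\in X$ and
$\varepsilon>0$. Then there is $\hat x\in X$ with
$g(\hat x)+\varepsilon\|(\hat x-x_0)^+\|\le g(x_0)$ and
$$g(\hat x)<g(x)+\varepsilon\|(x-\hat x)^+\|\qquad
\mbox{for all }x\in X\setminus\{\hat x\}.$$

{\rm (iii)} Let $C\subset E$ be nonempty, bounded, closed and convex,
and let $x^*\in E^*$ and $\varepsilon>0$. Then there is a positive
$y^*\in E^*$ with $\|y^*\|\le\varepsilon$ such that $x^*+y^*$ attains
its minimum on $C$.}

\head{Proof.} (i)$\Rightarrow$(ii). The positive cone is fully
regular, and for it $p(x,x')=\|(x'-x)^+\|$. Apply Theorem 6.1 to
$g/\varepsilon$.

(ii)$\Rightarrow$(iii). Take $X=C$ and $g=x^*$. Then $\hat x$
minimizes the continuous convex function
$x^*+\varepsilon\|(\,\cdot-\hat x)^+\|$ on $C$. By the sum rule for
convex subdifferentials, $\hat x$ minimizes $x^*+y^*$ on $C$ for some
$y^*$ with $y^*(v)\le\varepsilon\|v^+\|$ for all $v\in E$. Such a
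$y^*$ is positive and has norm at most $\varepsilon$.

(iii)$\Rightarrow$(i). If $E$ contains a copy of $c_0$, its positive
cone is normal and not fully regular. Take $a_n$, $J$ and $\xi$ as in
Step 4 of the proof of Theorem 5.1. Let $C$ be the image under $J$ of
the closed unit ball of $c_0$. For every positive $y^*$ we have
$(\xi+y^*)(a_n)>0$ for all $n$. So $\xi+y^*$ does not attain its
minimum on $C$.\eop

\head{Remark 6.1.} The approximation of positive functionals by
positive norm attaining ones is studied in [1]. In (iii) it is the
correction $y^*$ which is positive, and the set $C$ need not be
related to the order.

\bigskip
\noindent{\bf References}
\begin{description}
\small
\item{[1]} M. D. Acosta, M. Soleimani-Mourchehkhorti,
Bishop--Phelps--Bollob\'as property for positive functionals,
arXiv:2106.05935.
\item{[2]} E. M. Bednarczuk, D. Zagrodny, Vector variational
principle, Arch. Math. (Basel), 93 (2009), 577--586.
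\item{[3]} C. Bessaga, A. Pe{\l}czy\'nski, On bases and unconditional
convergence of series in Banach spaces, Studia Math., 17 (1958),
151--164.
\item{[4]} H. Br\'ezis, F. E. Browder, A general principle on ordered
sets in nonlinear functional analysis, Adv. Math., 21 (1976),
355--364.
\item{[5]} S. Cobza\c{s}, Ekeland, Takahashi and Caristi principles in
quasi-pseudometric spaces, arXiv:1902.09743.
\item{[6]} S. Dancs, M. Heged\H{u}s, P. Medvegyev, A general ordering
and fixed-point principle in complete metric space, Acta Sci. Math.
(Szeged), 46 (1983), 381--388.
\item{[7]} I. Ekeland, On the variational principle, J. Math. Anal.
Appl., 47 (1974), 324--353.
\item{[8]} K. Floret, Weakly Compact Sets, Lecture Notes in Math. 801,
Springer, Berlin, 1980.
\item{[9]} T. X. D. Ha, Some variants of the Ekeland variational
principle for a set-valued map, J. Optim. Theory Appl., 124 (2005),
187--206.
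\item{[10]} A. H. Hamel, C. Z\u{a}linescu, Minimal element theorems
revisited, arXiv:1805.12193.
\item{[11]} S. Heikkil\"a, V. Lakshmikantham, Monotone Iterative
Techniques for Discontinuous Nonlinear Differential Equations, Marcel
Dekker, New York, 1994.
\item{[12]} R. C. James, Reflexivity and the supremum of linear
functionals, Ann. of Math., 66 (1957), 159--169.
\item{[13]} O. Kada, T. Suzuki, W. Takahashi, Nonconvex minimization
theorems and fixed point theorems in complete metric spaces, Math.
Japon., 44 (1996), 381--391.
\item{[14]} P. Q. Khanh, D. N. Quy, On generalized Ekeland's
variational principle and equivalent formulations for set-valued
mappings, J. Glob. Optim., 49 (2011), 381--396.
\item{[15]} P. Q. Khanh, D. N. Quy, Versions of Ekeland's variational
principle involving set perturbations, J. Glob. Optim., 57 (2013),
951--968.
\item{[16]} M. A. Krasnosel'ski\u{\i}, Positive Solutions of Operator
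Equations, Noordhoff, Groningen, 1964.
\item{[17]} L. J. Lin, W. S. Du, Ekeland's variational principle,
minimax theorems and existence of nonconvex equilibria in complete
metric spaces, J. Math. Anal. Appl., 323 (2006), 360--370.
\item{[18]} C. G. Liu, K. F. Ng, Ekeland's variational principle for
set-valued functions, SIAM J. Optim., 21 (2011), 41--56.
\item{[19]} P. Meyer-Nieberg, Banach Lattices, Springer, Berlin, 1991.
\item{[20]} A. B. N\'emeth, A nonconvex vector minimization problem,
Nonlinear Anal., 10 (1986), 669--678.
\item{[21]} A. B. N\'emeth, Between Pareto efficiency and Pareto
$\varepsilon$-efficiency, Optimization, 20 (1989), 615--637.
\item{[22]} J. H. Qiu, A pre-order principle and set-valued Ekeland
variational principle, arXiv:1311.4951.
\item{[23]} J. H. Qiu, A revised pre-order principle and set-valued
Ekeland variational principle, arXiv:1405.1522.
\item{[24]} J. H. Qiu, Ekeland variational principles with set-valued
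objective functions and set-valued perturbations, arXiv:1708.05126.
\item{[25]} J. H. Qiu, F. He, p-distances, q-distances and a
generalized Ekeland's variational principle in uniform spaces, Acta
Math. Sinica, English Ser., 28 (2012), 235--254.
\item{[26]} H. H. Schaefer, Topological Vector Spaces, Springer, New
York, 1971.
\item{[27]} F. Sullivan, A characterization of complete metric spaces,
Proc. Amer. Math. Soc., 83 (1981), 345--346.
\item{[28]} C. Tammer, C. Z\u{a}linescu, Vector variational principles
for set-valued functions, Optimization, 60 (2011), 839--857.
\item{[29]} J. D. Weston, A characterization of metric completeness,
Proc. Amer. Math. Soc., 64 (1977), 186--188.
\end{description}
\end{document}
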